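# MINIMAX THEORY FOR QUADRATIC FORMS IN BOUNDED FUNCTIONS OF A LARGE GAUSSIAN COVARIANCE OPERATOR

Claude

*Autonomous unpublished manuscript*

Given $n$ Gaussian observations with unknown covariance operator $\Sigma$, the minimax risk for estimating $\langle a,\varphi(\Sigma)a\rangle$ is determined for every bounded function $\varphi$ and all large $n$, up to constants independent of $\varphi$, $n$ and the dimension. The models are matrices with $0<mI\le\Sigma\le I$ in dimension $\gamma n\ge n$, and operators on a Hilbert space with norm at most 1 and trace at most $\gamma n$, $\gamma\ge4$. For fixed $\gamma$, a polynomial rate is attainable if and only if $\varphi$ is analytic, and the rate $n^{-1/2}$ if and only if $\varphi$ belongs to the Hardy space of the disc $|z-1|<\sqrt\gamma$. Applications to functional regression and classification are given.

*Keywords and phrases:* Functions of covariance operators, Delta-method, Minimax risk, Hardy space, Functional regression.

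## 1. Introduction

Many parameters in functional data analysis are matrix elements of $\varphi(\Sigma)$, where $\Sigma$ is a covariance operator. When $\varphi$ is analytic near the spectrum, $\varphi(\widehat\Sigma)$ can be expanded around $\varphi(\Sigma)$ (Gilliam *et al.* (2009)). Ruymgaart *et al.* (2011) use this expansion to obtain root-$n$ inference for the regularized regression parameter $f_\delta=(\delta I+\Sigma)^{-1}\Sigma f$, with $\Sigma$ and $\delta$ fixed. Two questions remain. Is analyticity needed, or merely convenient? And what can be achieved when the data have at least as many relevant directions as there are observations?

Both questions will be answered for Gaussian data in two models. In the first, $mI\le\Sigma\le I$ in dimension $\gamma n$, where $0<m<1$ and $\gamma\ge1$. In the second the dimension is infinite, $\Sigma\le I$ and $\operatorname{tr}\Sigma\le\gamma n$, where $\gamma\ge4$. Let $J$ be the interval of possible eigenvalues and $a$ a unit vector. The main result (Theorem 4.1) is that, for all large $n$ and all bounded $\varphi$, the minimax root mean squared error for $\langle a,\varphi(\Sigma)a\rangle$ has the exact order

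$$\inf_{\psi(z)=\sum\psi_k(z-1)^k}\Big\{\sup_J|\varphi-\psi|+\Big(\frac1n\sum_{k\ge1}\gamma^{k-1}\psi_k^2\Big)^{1/2}\Big\}.\tag{1.1}$$

No smoothness is assumed, no logarithmic factor is lost, and $\varphi$ and $\gamma$ may vary with $n$.

The first consequence (Section 5) is a converse to the delta-method. For fixed $\gamma$, no estimator converges at a polynomial rate unless $\varphi$ is analytic. The rate $n^{-1/2}$ requires analyticity in the whole disc $|z-1|<\sqrt\gamma$.

The second consequence (Section 6) concerns functional regression in the infinite dimensional model, where (1.1) is the minimax risk for a linear functional of a spectrally regularized slope. In particular, $\langle a,f_\delta\rangle$ is estimable uniformly at the rate $n^{-1/2}$ exactly when $\delta>\sqrt\gamma-1$, and the rate for $\delta<\sqrt\gamma-1$ is found.

We close with a discussion of earlier work. Koltchinskii (2021, 2022) obtains the bound $n^{-1/2}+(r/n)^{s/2}$ for functionals of smoothness $s$ and effective rank $r$. That bound is optimal for the least favorable smooth functional. It does not give the risk of an individual $\varphi$, and it does not tend to zero when $r\ge n$.

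Regression with unknown covariance is governed by the single function $1/t$; see Verzelen & Gassiat (2018), Kong & Valiant (2018) and Chen *et al.* (2024). The closest result is that of Lu (2026), who attains the optimal rate for a linear functional of the regression vector, when $p/n\in(1,\infty)$, by a contour integral of calibrated resolvents. No priority is claimed here for the case $1/t$, or for techniques shared with that work. The contribution is the two-sided bound for all functions at once.

The estimator combines polynomial approximation with unbiased chain statistics, as in Kong & Valiant (2017, 2018); see also Robins *et al.* (2008). Duality between approximation and testing is familiar from Donoho & Liu (1991), Lepski *et al.* (1999) and Polyanskiy & Wu (2019). The two bounds meet because of a Bessel inequality for divided differences (Section 3) and a conjugate prior whose posterior covariance generates the Marchenko–Pastur polynomials (Section 4). Dimensions below $n$, non-Gaussian regressors and computational cost are not considered.

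## 2. Preliminaries and description of the models

### 2.1. The models

Let $\mathbb H$ be a real separable Hilbert space, and let $X_1,\dots,X_n$ be independent with Gaussian distribution $\mathcal G(0,\Sigma)$, where $\Sigma\in\mathcal S$.

**Model A.** Here $0<m<1$, $\dim\mathbb H=p=\gamma n\ge n$, and $\mathcal S=\{mI\le\Sigma\le I\}$. Put $J=[m,1]$ and $\beta=1-m$.

**Model B.** Here $\dim\mathbb H=\infty$, $\gamma\ge4$, and $\mathcal S$ consists of the one-to-one covariance operators with $\Sigma\le I$ and $\operatorname{tr}\Sigma\le\gamma n$. Put $m=0$, $J=(0,1]$ and $\beta=2/3$.

In both cases $1-m\le\beta\sqrt\gamma$. For a unit vector $a$ and a bounded Borel function $\varphi:J\to\mathbb R$, define

$$\mathcal R_n(\varphi)=\inf_{\widehat T}\sup_{\Sigma\in\mathcal S}\big\{\mathbb E(\widehat T-\langle a,\varphi(\Sigma)a\rangle)^2\big\}^{1/2}.$$

In Sections 2–4 the constants $c,C$ depend only on $m$, and $n$ exceeds a number depending only on $m$.

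Let $D=\{|z-1|<\sqrt\gamma\}$, $\Gamma=\partial D$ and $R(z)=(zI-\Sigma)^{-1}$. For $z\in\Gamma$ and $t\in\bar J$,

$$|z-t|\ge\sqrt\gamma-1+t\ge\sqrt\gamma\,\max(t,1-\beta).$$

In Model B also $|z-t|^2\ge\gamma t$, because $\sqrt\gamma-1+t-\sqrt{\gamma t}=(1-\sqrt t)(\sqrt\gamma-1-\sqrt t)\ge0$. Hence in both models, for $z\in\Gamma$,

$$\|R(z)\|\le C\gamma^{-1/2},\qquad\|\Sigma R(z)\|\le1,\qquad\|\Sigma R(z)\|_{HS}^2\le n,\tag{2.1}$$

where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

### 2.2. The approximation functional

For $\psi(z)=\sum_{k\ge0}\psi_k(z-1)^k$ with real coefficients, write

$$\|\psi\|_2^2=\sum_{k\ge0}\gamma^k\psi_k^2,\qquad|\psi|_\gamma^2=\sum_{k\ge1}\gamma^{k-1}\psi_k^2.$$

The first expression is the mean of $|\psi|^2$ over $\Gamma$, and its finiteness defines the Hardy space $H^2(D)$. With $\|\cdot\|_J$ the supremum norm on $J$, the quantity (1.1) is

$$\mathcal K_n(\varphi)=\inf_{\psi\in H^2(D)}\big\{\|\varphi-\psi\|_J+n^{-1/2}|\psi|_\gamma\big\}.\tag{2.2}$$

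If $\psi_{\le l}$ denotes the Taylor polynomial of degree $l$, the Cauchy–Schwarz inequality gives

$$\|\psi'\|_J+\|\psi''\|_J\le C|\psi|_\gamma,\qquad\|\psi-\psi_{\le l}\|_J\le C\beta^l|\psi|_\gamma.\tag{2.3}$$

At the cost of a constant factor we may therefore restrict (2.2) to polynomials of degree at most

$$N=\lceil\log^2n\rceil .$$

It follows that changing $\gamma$ by at most $1/n$ changes $\mathcal K_n$ by a bounded factor.

For a signed measure $\nu$, let $\|\nu\|$ be its total variation and put $\nu_k=\int(t-1)^kd\nu(t)$. The functional (2.2) is a seminorm on $C(\bar J)$. By the Hahn–Banach theorem its value at a given $g$ equals $\int g\,d\nu$ for some $\nu$ with

$$\|\nu\|\le1,\qquad\nu_0=0,\qquad\sum_{k\ge1}\gamma^{1-k}\nu_k^2\le\frac1n.\tag{2.4}$$

The same holds on a compact subinterval. If the infimum is restricted to degree at most $N$, the sum in (2.4) is restricted to $k\le N$.

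## 3. An unbiased version of the operator expansion

### 3.1. The orthogonal decomposition

Let $\psi$ be a polynomial of degree at most $N$. With a view to Section 6 we use $n'$ observations, where $n-4\le n'\le n$. Write $(n')_k=n'(n'-1)\cdots(n'-k+1)$ and define the self-adjoint operator

$$\widehat\psi=\sum_{k\ge0}\frac{\psi_k}{(n')_k}\sum_{i_1,\dots,i_k\text{ distinct}}(X_{i_1}\otimes X_{i_1}-I)\cdots(X_{i_k}\otimes X_{i_k}-I).\tag{3.1}$$

It is unbiased for $\psi(\Sigma)$. In bounding the variance of $\langle a,\widehat\psi a\rangle$ we may assume $\psi_0=0$, so that $\|\psi\|_2^2=\gamma|\psi|_\gamma^2$.

Put $\Pi_i=X_i\otimes X_i-\Sigma$, and write each factor in (3.1) as $(\Sigma-I)+\Pi_i$. Since $R(z)=\sum_l(\Sigma-I)^l(z-1)^{-l-1}$ on $\Gamma$,

$$\langle a,(\widehat\psi-\psi(\Sigma))a\rangle=\sum_{j=1}^N\frac1{(n')_j}\sum_{i_1,\dots,i_j\text{ distinct}}H_j(\Pi_{i_1},\dots,\Pi_{i_j}),$$

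where

$$H_j(\Pi_1,\dots,\Pi_j)=\frac1{2\pi i}\oint_\Gamma\psi(z)\langle a,R(z)\Pi_1R(z)\cdots\Pi_jR(z)a\rangle\,dz.\tag{3.2}$$

Terms with different index sets are uncorrelated, so the variance equals

$$\sum_{j=1}^N\frac1{(n')_j}\sum_{\pi}\mathbb E\,H_j(\Pi_1,\dots,\Pi_j)H_j(\Pi_{\pi(1)},\dots,\Pi_{\pi(j)}),\tag{3.3}$$

with $\pi$ ranging over permutations.

Let $(t_\alpha,e_\alpha)$ be the eigenpairs of $\Sigma$. In this basis the entries of each $\Pi=\Pi_i$ satisfy

$$\mathbb E\,\Pi_{uv}\Pi_{u'v'}=t_ut_v(\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'}).$$

The inner sum in (3.3) thus splits into $2^jj!$ *pairings*. Each consists of a permutation and an orientation of every factor. All sums over eigenvalues converge absolutely, since $\operatorname{tr}\Sigma<\infty$.

### 3.2. The two leading pairings

Let square brackets denote divided differences, and put $a_\alpha=\langle a,e_\alpha\rangle$. The identity and the complete reversal each contribute

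$$\sum_{\alpha_0,\dots,\alpha_j}a_{\alpha_0}^2a_{\alpha_j}^2\,t_{\alpha_0}t_{\alpha_j}\,t_{\alpha_1}^2\cdots t_{\alpha_{j-1}}^2\,\psi[t_{\alpha_0},\dots,t_{\alpha_j}]^2.\tag{3.4}$$

Bounding each order $j$ separately would lose a factor $N$, so the orders are treated together.

For a polynomial $g$ and $t\in\bar J$,

$$\frac{g(z)}{z-t}=g[t,z]+\frac{g(t)}{z-t}.$$

The two terms on the right contain, respectively, nonnegative and negative powers of $z-1$. They are orthogonal on $\Gamma$, whence

$$\Big\|\frac g{\cdot-t}\Big\|_2^2\ge\|g[t,\cdot]\|_2^2+\frac{g(t)^2}\gamma,\qquad\|g[t,\cdot]\|_2\le C\gamma^{-1/2}\|g\|_2.\tag{3.5}$$

Take $t=t_\alpha$ in the first inequality, multiply by $t_\alpha^2/n$, and sum. The last bound in (2.1) gives

$$\|g\|_2^2\ge\sum_\alpha\frac{t_\alpha^2}n\Big\{\|g[t_\alpha,\cdot]\|_2^2+\frac{g(t_\alpha)^2}\gamma\Big\}.$$

Iteration yields the Bessel inequality

$$\sum_{l\ge1}\frac1{n^l}\sum_{\alpha_1,\dots,\alpha_l}t_{\alpha_1}^2\cdots t_{\alpha_l}^2\,g[t_{\alpha_1},\dots,t_{\alpha_l}]^2\le\gamma\|g\|_2^2.\tag{3.6}$$

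Apply this to $g(z)=\psi[s,s',z]$, where $s,s'$ are the two end eigenvalues in (3.4). By (3.5), $\gamma\|g\|_2^2\le C|\psi|_\gamma^2$. The order $j=1$ is covered by (2.3). Since $(n')_j\ge cn^j$ for $j\le N$, the leading pairings contribute at most $C|\psi|_\gamma^2/n$ to (3.3).

### 3.3. The remaining pairings

Give each $\Pi_i$ two ends, making $2j$ points in all. The first chain in (3.3) defines a perfect matching $M_0$ of these points: adjacent ends are paired, and the two outer ends form a *marked* pair. Under a given pairing the second chain similarly defines a matching $M$ with a marked pair. A given unmarked matching $M$ arises from at most $2j$ pairings, because $M$ and the starting point determine the chain.

The union $M_0\cup M$ consists of $\operatorname{cyc}(M)$ cycles. Deleting the two marked pairs leaves two paths and $\ell\le\operatorname{cyc}(M)-1$ cycles.

Insert (3.2) for both chains, with variables $z,z'$. A cycle contributes a trace of a power of $\Sigma R(z)\Sigma R(z')$, of modulus at most $n$ by (2.1). A path contributes an expression $\langle a,R\Sigma R\cdots\Sigma Ra\rangle$, of modulus at most $C/\gamma$. Also $(2\pi)^{-1}\oint_\Gamma|\psi||dz|\le\gamma|\psi|_\gamma$. The pairing is therefore bounded by $C|\psi|_\gamma^2n^\ell$.

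If $M=M_0$ and the marked pairs coincide, the pairing is a leading one. If $M=M_0$ and they differ, then $\ell=j-2$. For the other matchings we use Wick's formula for the moments of $\chi_n^2$,

$$\sum_Mn^{\operatorname{cyc}(M)}=n(n+2)\cdots(n+2j-2).$$

The sum of $n^\ell$ over the nonleading pairings is consequently at most

$$2jn^{j-2}+2j\big\{(n+2)\cdots(n+2j-2)-n^{j-1}\big\}\le Cj^3n^{j-2}.$$

These pairings contribute at most $CN^4|\psi|_\gamma^2/n^2$ to (3.3).

Polarization extends the variance bound to bilinear forms. As an estimator of $\langle a,\varphi(\Sigma)a\rangle$, the statistic $\langle a,\widehat\psi a\rangle$ has bias at most $\|\varphi-\psi\|_J$. This proves the upper bound.

**Theorem 3.1.** In Models A and B, for polynomials $\psi$ of degree at most $N$ and $a,b\in\mathbb H$,

$$\operatorname{Var}\langle a,\widehat\psi b\rangle\le Cn^{-1}|\psi|_\gamma^2\|a\|^2\|b\|^2.\tag{3.7}$$

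Consequently $\mathcal R_n(\varphi)\le C\mathcal K_n(\varphi)$.

## 4. Optimality of the estimator

For the lower bound it suffices to work in $\mathbb R^p$, with $\gamma=p/n$ and with all matrices whose spectrum lies in $J$. In Model B, take $p=\lceil\gamma n\rceil-1$ and restrict to operators $\Sigma_1\oplus\Sigma_2$. Here $\Sigma_1$ acts on a $p$-dimensional subspace containing $a$, while $\Sigma_2$ is fixed and one-to-one, with trace at most $\gamma n-p$. The second component of the data carries no information. By Section 2.2 we may replace $\gamma$ by $p/n\ge3$.

### 4.1. Some facts about Wishart spectra

Let $\rho$ be the Marchenko–Pastur law of ratio $\gamma\ge1$. It has mass $1-1/\gamma$ at zero, and the rest of its support is $|b|\le1$ in the variable

$$b=\frac{\lambda-1-\gamma}{2\sqrt\gamma}.$$

Its Jacobi matrix has diagonal $1,1+\gamma,1+\gamma,\dots$ and off-diagonal entries $\sqrt\gamma$. Its orthonormal polynomials are therefore $P_k(\lambda)=U_k(b)+\sqrt\gamma\,U_{k-1}(b)$, where $U_k$ is the Chebyshev polynomial of the second kind and $U_{-1}=0$. In particular $P_k(0)=(-\gamma^{-1/2})^k$. With $s=(t-1)/\sqrt\gamma$, the generating function of the $U_k$ gives

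$$\kappa(t,\lambda):=\frac1{\gamma-1+t+(1/t-1)\lambda}=\frac{t}{\gamma(1-2bs+s^2)}=\frac1\gamma\sum_{k\ge0}P_k(\lambda)s^k.\tag{4.1}$$

This is a form of the eigenvector overlap kernel of Ledoit & Péché (2011).

Suppose that $\Sigma\le I$ and $\operatorname{rank}(I-\Sigma)\le L\le n^{1/4}$. Let $\widehat\Sigma=n^{-1}\sum X_i\otimes X_i$. We claim that an event $\Omega_n$, determined by the sample, has probability at least $0.99$ and has two properties. First, the $n$ nonzero eigenvalues of $\widehat\Sigma$ have $b\in I_n=[-1-Cn^{-1/2},1+Cn^{-1/2}]$. Second, for all $F$,

$$\Big|\operatorname{tr}F(\widehat\Sigma)-p\int F\,d\rho\Big|\le C\sqrt n\,\operatorname{Lip}(F),\tag{4.2}$$

where the Lipschitz constant is taken with respect to $b\in I_n$. A proof is included because uniformity in $\gamma$ is needed.

The nonzero eigenvalues are those of $Z\Sigma Z^\top/n$, where $Z$ is a standard Gaussian $n\times p$ matrix. This lies between $Z_0Z_0^\top/n$ and $ZZ^\top/n$, where $Z_0$ is standard Gaussian with $p-L$ columns. Except with probability $2e^{-\tau^2/2}$, the square roots of the eigenvalues of $Z\Sigma Z^\top$ therefore lie between $\sqrt{p-L}-\sqrt n-\tau$ and $\sqrt p+\sqrt n+\tau$ (Davidson & Szarek (2001)). This gives the first property.

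For the second, the zero eigenvalues match the atom of $\rho$ exactly. By Lidskii's inequality, the $\ell^1$ distance between ordered spectra is at most the trace norm of the difference (Bhatia (1997)). Since $\mathbb E\operatorname{tr}Z(I-\Sigma)Z^\top/(2\sqrt{np})\le L$, it suffices to consider $(ZZ^\top-(n+p)I)/(2\sqrt{np})$.

The matrix $ZZ^\top$ has the spectrum of $BB^\top$, where $B$ is bidiagonal with independent entries $B_{ii}\sim\chi_{p-i+1}$ and $B_{i+1,i}\sim\chi_{n-i}$ (Silverstein (1985)). After normalization we obtain a tridiagonal matrix whose diagonal and off-diagonal entries at $x=i/n$ are

$$-x/\sqrt\gamma\qquad\text{and}\qquad\tfrac12\sqrt{(1-x)(1-x/\gamma)}.$$

The errors have mean modulus $O(n^{-1/2})$, except for an $O(1)$ error in the first entry.

Cut this matrix into blocks of length about $\sqrt n$ and hold $x$ constant in each block. Both displayed functions are bounded and monotone, so the total expected cost in trace norm is $O(\sqrt n)$. A constant block of length $l$ with entries $d,d'$ has eigenvalues $d+2d'\cos(\pi j/(l+1))$. Hence the empirical spectral law is within expected Wasserstein distance $O(n^{-1/2})$ of the law of

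$$-x/\sqrt\gamma+\sqrt{(1-x)(1-x/\gamma)}\,\cos\vartheta,$$

where $(x,\vartheta)$ is uniform on $[0,1]\times[0,\pi]$. This law depends only on $\gamma$, so the Marchenko–Pastur theorem identifies it with the normalized continuous part of $\rho$ in the variable $b$. Markov's inequality now gives (4.2).

### 4.2. A conjugate prior

Fix points $t_1=1,t_2,\dots,t_L$ in $J$, with $L\le n^{1/4}$, and let $Q=\operatorname{diag}(1/t_k-1)$. Draw $V=(v_1,\dots,v_L)\in\mathbb R^{p\times L}$ from the density proportional to

$$\det(I+VQV^\top)^{-n/2}\exp\Big\{-\frac n2\sum_k(\gamma-1+t_k)\|v_k\|^2\Big\},$$

and put $\Sigma=(I+VQV^\top)^{-1}$. The determinant cancels the one in the likelihood. Given the sample, the $v_k$ are therefore independent, with

$$v_k\sim\mathcal G\big(0,\,n^{-1}\kappa(t_k,\widehat\Sigma)\big).\tag{4.3}$$

Section 4.1 applies for every $V$, so $\mathbb P(\Omega_n)\ge0.99$. The covariance in (4.3) has norm at most $C/n$. On $\Omega_n$ its trace is $1+O(n^{-1/2})$, by (4.1), (4.2) and $|s|\le\beta$. Writing $V^\top V=I+\Xi$, we obtain on $\Omega_n$

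$$\mathbb E(\Xi_{jk}^2\mid X_1,\dots,X_n)\le C/n.\tag{4.4}$$

By symmetry under sign changes of the $v_k$, the entries $\Xi_{jk}$, $j<k$, are conditionally centered and uncorrelated.

For a positive measure $\mu=\sum w_k^2\delta_{t_k}$ of mass at most 2, put $a_\mu=Vw$. We show that $\langle a_\mu,g(\Sigma)a_\mu\rangle$ is close to $\int g\,d\mu$.

By (4.4), outside a further event of probability $0.01$ we have $\|\Xi\|_{HS}\le C_1Ln^{-1/2}\le1/2$. Let $S=(I+\Xi)^{1/2}=I+W$ and $M=(I+SQS)^{-1}$. The polar decomposition of $V$ gives

$$\langle a_\mu,g(\Sigma)a_\mu\rangle=w^\top Sg(M)Sw,\tag{4.5}$$

and also

$$\|a_\mu\|^2\le3,\qquad\sigma(\Sigma)\subset\big[(1-C_1Ln^{-1/2})\min_kt_k,\ 1\big].\tag{4.6}$$

Replace $S$ by $I+uW$, $0\le u\le1$, and differentiate in $u$. At $u=0$ the right side of (4.5) equals $\int g\,d\mu$. Since $SQSM=I-M$,

$$M'=-(MY+Y^\top M),\qquad Y=WS^{-1}(I-M).\tag{4.7}$$

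Thus $\|M'\|_{HS}\le C\|W\|_{HS}$ and $\|M''\|_{HS}\le C\|W\|_{HS}^2$, however small the $t_k$ are. In an eigenbasis of $M$, with eigenvalues $\tau_j$, the Daleckii–Krein formulas (Bhatia (1997)) read

$$g(M)'_{jk}=g[\tau_j,\tau_k]M'_{jk},\qquad g(M)''_{jk}=g[\tau_j,\tau_k]M''_{jk}+2\sum_lg[\tau_j,\tau_l,\tau_k]M'_{jl}M'_{lk}.$$

Distinguishing whether or not $\tau/\tau'\in[1/2,2]$, we see that $(\tau+\tau')|g[\tau,\tau']|\le C(\|g\|_\infty+\|tg'\|_\infty)$. The first formula and (4.7) then give, for $g\in C^1(0,1]$,

$$\Big|\langle a_\mu,g(\Sigma)a_\mu\rangle-\int g\,d\mu\Big|\le CLn^{-1/2}\big(\|g\|_\infty+\|tg'\|_\infty\big).\tag{4.8}$$

For $g\in C^2[0,1]$ the factor $L$ can be removed. The second derivative of (4.5) is at most $C\|g\|_{C^2}\|W\|_{HS}^2$, and $\|W-\Xi/2\|_{HS}\le C\|\Xi\|_{HS}^2$. Since $M$ is diagonal at $u=0$, the difference in (4.8) equals

$$\sum_{j,k}w_jw_kc_{jk}\Xi_{jk}+O\big(\|g\|_{C^2}L^2/n\big),$$

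with deterministic coefficients $|c_{jk}|\le C\|g\|_{C^2}$. By (4.4) and the absence of correlation, the sum has conditional second moment at most $C\|g\|_{C^2}^2/n$. Hence

$$\Big|\langle a_\mu,g(\Sigma)a_\mu\rangle-\int g\,d\mu\Big|\le Cn^{-1/2}\|g\|_{C^2}.\tag{4.9}$$

For given $g$ and $\mu$, (4.6) and the applicable one of (4.8), (4.9) hold together with probability at least $0.95$.

### 4.3. Two hypotheses

Let $\nu$ be a signed measure on $\{t_1,\dots,t_L\}$ such that

$$\|\nu\|\le1,\qquad\nu_0=0,\qquad\sum_{k=1}^N\gamma^{1-k}\nu_k^2\le\frac An,\tag{4.10}$$

where $A\ge1$ depends only on $m$. Let $\nu^\pm$ be its positive and negative parts, and put $\mu_\pm=\delta_1+\theta\nu^\pm$, with $0<\theta\le1$. We compare the two laws of $(X_1,\dots,X_n,a_{\mu_\pm})$.

The sample has the same law in both cases. Given the sample, $a_{\mu_\pm}$ is centered Gaussian with covariance $F_\pm(\widehat\Sigma)/n$, where $F_\pm=\int\kappa(t,\cdot)\,d\mu_\pm(t)\ge1/\gamma$. By (4.1),

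$$\gamma(F_+-F_-)=\theta u,\qquad u=\sum_{k\ge1}\gamma^{-k/2}\nu_kP_k.$$

The sum of the two conditional Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\frac{(F_+-F_-)^2}{F_+F_-}(\widehat\Sigma)\le\tfrac12\theta^2\operatorname{tr}u(\widehat\Sigma)^2.$$

On $I_n$ we have $|U_k|\le(k+1)(1+Cn^{-1/4})^k$. Since $|\nu_k|\le(1-m)^k$, the terms of $u$ with $k>N$ sum to at most $1/n$ in modulus on $I_n$, and to at most $1/(n\sqrt\gamma)$ at $\lambda=0$. For the remaining polynomial $u_N$, orthonormality gives

$$p\int u_N^2\,d\rho=n\sum_{k=1}^N\gamma^{1-k}\nu_k^2\le A.$$

Moreover $|u_N|\le CN^2\sqrt{A/n}$ on $I_n$, so Markov's inequality for polynomials yields $\operatorname{Lip}(u_N^2)\le CN^6A/n$. It follows from (4.2) that $\operatorname{tr}u(\widehat\Sigma)^2\le CA$ on $\Omega_n$. By Pinsker's inequality we can fix $\theta$, depending only on $m$, so that the two laws are within total variation distance $1/2$.

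Now take $r>\mathcal R_n(\varphi)$. Rotating the sample and rescaling produces an estimator $\widehat T(X_1,\dots,X_n,a')$ of $\langle a',\varphi(\Sigma)a'\rangle$ with root mean squared error at most $r\|a'\|^2$, for every $a'$ and every $\Sigma$ with spectrum in $J$.

Suppose that the interval in (4.6) lies in $J$, and that $|g-\varphi|\le\epsilon$ on it. Let $\Delta$ be the right side of (4.8) or (4.9). Apply Chebyshev's inequality conditionally on $V$. Under either hypothesis, with probability at least $0.94$,

$$\Big|\widehat T-\int g\,d\mu_\pm\Big|\le30r+3\epsilon+\Delta.$$

The two intervals so defined must intersect, since otherwise the total variation distance would be at least $0.88$. We have proved the following.

**Lemma 4.1.** Let $r>\mathcal R_n(\varphi)$ and let $\nu$ satisfy (4.10). Suppose that the interval in (4.6) lies in $J$ and that $|g-\varphi|\le\epsilon$ on it. Then

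$$\Big|\int g\,d\nu\Big|\le C(r+\epsilon+\Delta),$$

where $\Delta$ is the right side of (4.8) or of (4.9).

### 4.4. From an estimator to an analytic function

The lemma requires a smooth $g$, whereas $\varphi$ is only bounded. The smoothness will be deduced from the existence of the estimator. Subtracting a constant, assume $\varphi(1)=0$, and put

$$r_*=r+n^{-1/2}\|\varphi\|_J,\qquad h=n^{-1/4}.$$

*First differences.* Take $a=e_1$ and compare $\operatorname{diag}(t,1,\dots,1)$ with $\operatorname{diag}(t',1,\dots,1)$, where $t,t'\in J$. If $|\log(t/t')|\le n^{-1/2}$, the divergence between the samples is at most $1/2$. The testing argument above gives $|\varphi(t)-\varphi(t')|\le20r$.

Extend $\varphi$ to $(0,\infty)$ by its endpoint values and smooth it in the variable $\log t$ at scale $n^{-1/2}$. We obtain a $C^1$ function $g_1$ with

$$\|\varphi-g_1\|_J\le Cr,\qquad\|g_1\|_\infty\le\|\varphi\|_J,\qquad\|tg_1'\|_\infty\le Cr\sqrt n.\tag{4.11}$$

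On $J_1=[(1+m)/2,1]$ we also have $\|\varphi\|_{J_1}\le Cr\sqrt n$.

*Second differences.* Let $0<y\le h$ and $t,t+2y\in J$, and take $\nu=(\delta_t-2\delta_{t+y}+\delta_{t+2y})/4$. Then $\nu_0=\nu_1=0$ and $|\nu_k|\le k^2h^2(1-m)^{k-2}$, so (4.10) holds. Lemma 4.1, with $L=4$ and (4.8), gives

$$|g_1(t)-2g_1(t+y)+g_1(t+2y)|\le Cr_*,\tag{4.12}$$

provided that $t\ge m(1+8C_1n^{-1/2})$. The proviso is automatic in Model B. If it fails in Model A, shift all three points to the right by $8C_1mn^{-1/2}$. By (4.11) this changes the left side by at most $Cr$. Thus (4.12) holds throughout $J$.

On a compact interval, a continuous function whose second differences with steps at most $h$ are bounded by $\epsilon$ is within $C\epsilon$ of a $C^2$ function with second derivative bounded by $C\epsilon/h^2$ (DeVore & Lorentz (1993, Chapter 6)). Apply this on $[m+h,1]$ and extend the approximant to $[0,1]$. Since $\|g_1\|_\infty\le r_*\sqrt n$, we obtain $g_2$ with

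$$\|\varphi-g_2\|_{[m+h,1]}\le Cr_*,\qquad\|g_2\|_{C^2}\le Cr_*\sqrt n.$$

*Duality.* Apply (2.4) to $g_2$ on $[m+2h,1]$, with polynomials of degree at most $N$. By Carathéodory's theorem, each of $\nu^\pm$ may be replaced by a positive measure with at most $N+2$ atoms, preserving its mass, its first $N$ moments and its integral of $g_2$. Then $L\le2N+5$, and the interval in (4.6) lies in $[m+h,1]$.

Lemma 4.1, now with (4.9), gives $|\int g_2\,d\nu|\le Cr_*$. Hence some polynomial $\psi$ satisfies

$$\|g_1-\psi\|_{[m+2h,1]}+n^{-1/2}|\psi|_\gamma\le Cr_*.$$

By (2.3) and (4.12), the function $e=g_1-\psi$ satisfies $e(t)=2e(t+h)-e(t+2h)+O(r_*)$. Two applications extend the bound on $e$ to all of $J$, so that

$$\|\varphi-\psi\|_J+n^{-1/2}|\psi|_\gamma\le Cr_*.\tag{4.13}$$

*Removal of the supremum norm.* For each $\epsilon>0$ there is a constant $C_\epsilon$, independent of $\gamma$, such that all $\psi\in H^2(D)$ satisfy

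$$\|\psi\|_J\le\epsilon|\psi|_\gamma+C_\epsilon\|\psi\|_{J_1}.$$

Otherwise there would be a sequence with $\|\psi\|_J=1$, $|\psi|_\gamma\le1/\epsilon$ and $\|\psi\|_{J_1}\to0$. It would be uniformly bounded on a fixed disc containing $\bar J$ in its interior, contradicting Montel's theorem and the identity theorem.

Combining this inequality with (4.13) and the bound on $J_1$ gives

$$\|\varphi\|_J\le C\epsilon\big(r\sqrt n+\|\varphi\|_J\big)+C'_\epsilon\big(r\sqrt n+n^{-1/2}\|\varphi\|_J\big).$$

Choose $\epsilon$ small and then $n$ large. It follows that $\|\varphi\|_J\le Cr\sqrt n$, so $r_*\le Cr$. By (4.13), $\mathcal K_n(\varphi)\le Cr$. Letting $r\downarrow\mathcal R_n(\varphi)$ and recalling Theorem 3.1, we arrive at the main result.

**Theorem 4.1.** In Model A ($\gamma\ge1$) and Model B ($\gamma\ge4$) there are positive constants $c,C,n_0$, depending only on $m$, such that

$$c\,\mathcal K_n(\varphi)\le\mathcal R_n(\varphi)\le C\,\mathcal K_n(\varphi)$$

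for all $n\ge n_0$, all admissible $\gamma$, and all bounded Borel functions $\varphi$ on $J$.

## 5. Asymptotics for a fixed function

In this section $\gamma$ and $\varphi$ are fixed, with $p=\lceil\gamma n\rceil$ in Model A. Constants may depend on both.

### 5.1. A converse to the delta-method

Let $E_k(\varphi)$ be the error of best uniform approximation on $J$ by polynomials of degree $k$. Such a polynomial satisfies $|\psi|_\gamma\le C^k\|\psi\|_J$, by Bernstein's growth inequality. Together with (2.3), this gives

$$\frac{cE_k(\varphi)}{1+\beta^k\sqrt n}\le\mathcal K_n(\varphi)\le E_k(\varphi)+\frac{2C^k\|\varphi\|_J}{\sqrt n}.$$

Take $k$ to be a large multiple of $\log n$ on the left and a small multiple on the right. The theorems of Weierstrass and Bernstein on polynomial approximation then give (i)–(iii) below.

If $\varphi\in H^2(D)$, the choice $\psi=\varphi$ shows that $\mathcal K_n(\varphi)=O(n^{-1/2})$. Conversely, that rate provides a sequence which is bounded in $H^2(D)$ and converges to $\varphi$ on $J$. Any weak limit of it extends $\varphi$. This proves (iv).

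**Theorem 5.1.** In Models A and B, for fixed $\gamma$ and bounded $\varphi$:

(i) $\mathcal R_n(\varphi)\to0$ if and only if $\varphi$ extends continuously to $\bar J$.

(ii) For $s>0$, $\mathcal R_n(\varphi)=O((\log n)^{-s})$ if and only if $E_k(\varphi)=O(k^{-s})$.

(iii) $\mathcal R_n(\varphi)=O(n^{-\alpha})$ for some $\alpha>0$ if and only if $\varphi$ extends analytically to a neighborhood of $\bar J$.

(iv) $\mathcal R_n(\varphi)=O(n^{-1/2})$ if and only if $\varphi$ extends to an element of $H^2(D)$.

### 5.2. The regularized inverse

Let $\varphi_\delta(t)=1/(\delta+t)$, where $\delta\ge0$ and $\delta+m>0$. This function belongs to $H^2(D)$ exactly when $1+\delta>\sqrt\gamma$.

Suppose that $1+\delta<\sqrt\gamma$. Let $\omega\in(0,1)$ be the harmonic measure of $\Gamma$ in the ring $D\setminus\bar J$, evaluated at $-\delta$. In the variable $x=1-z$, reflection in $\Gamma$ sends the slit $[0,1-m]$ to $[\gamma/(1-m),\infty]$. The Schwarz–Christoffel map takes these two slits to opposite sides of a rectangle, and the upper half of $\Gamma$ to its midline. Thus

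$$\omega=\frac{\mathcal I(1+\delta)}{\mathcal I(\sqrt\gamma)},\qquad\mathcal I(y)=\int_{1-m}^y\frac{dx}{\sqrt{x(x-1+m)(\gamma-(1-m)x)}}.\tag{5.1}$$

For an upper bound on $\mathcal K_n(\varphi_\delta)$, take $\nu$ as in (2.4) and let $G(z)=\int(z-t)^{-1}d\nu(t)$. Then $\mathcal K_n(\varphi_\delta)=|G(-\delta)|$, and the mean of $|G|^2$ over $\Gamma$ is at most $1/n$.

Let $\zeta(z)=\sqrt{(z-m)(z-1)}$, with $\zeta(z)\sim z$ at infinity. For $t\in\bar J$, the function $\zeta(z)/(z-t)$ has positive real part off $\bar J$. Splitting $\nu$ gives $\zeta G=G_+-G_-$ with $\operatorname{Re}G_\pm\ge0$. Therefore

$$\log|\zeta G|\le\Lambda:=3\operatorname{Re}\big(G_+^{1/2}+G_-^{1/2}\big),$$

where $\Lambda$ is nonnegative and harmonic, with $\Lambda(-\delta)\le C$.

The function $\log|\zeta G|-\Lambda$ is subharmonic and nonpositive in the ring. Its value at $-\delta$ is thus at most the integral of $\log|\zeta G|$ over $\Gamma$ against harmonic measure. This measure has mass $\omega$ on $\Gamma$, and a bounded density there by comparison with the disc. Jensen's inequality yields $|G(-\delta)|\le Cn^{-\omega/2}$.

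For a lower bound, map the ring conformally by $\Psi$ onto $\{1<|w|<q\}$, with $\Gamma$ corresponding to $|w|=q$. Then $|\Psi(-\delta)|=q^\omega$. For a polynomial $\psi$, integrate $(\varphi_\delta-\psi)\Psi^{-k}$ over the boundary of the ring. The residue theorem gives

$$q^{-k\omega}\le C\|\varphi_\delta-\psi\|_J+Cq^{-k}\big(1+|\psi(1)|+|\psi|_\gamma\big).$$

Choose $k$ with $q^k\asymp\sqrt n$ and use $|\psi(1)|\le1+\|\varphi_\delta-\psi\|_J$. Since $\omega<1$, we obtain $\mathcal K_n(\varphi_\delta)\ge cn^{-\omega/2}$ for large $n$.

**Corollary 5.1.** In Models A and B, if $\delta\ge0$, $\delta+m>0$ and $1+\delta<\sqrt\gamma$, then $\mathcal R_n(\varphi_\delta)\asymp n^{-\omega/2}$, with $\omega$ given by (5.1).

## 6. Application to regression and classification

### 6.1. Functional regression

In Model B, suppose that we also observe $\eta_i=\langle X_i,f\rangle+\varepsilon_i$, where $\|f\|\le1$. The errors are iid and independent of the regressors, with mean zero and variance at most 1. A *filter* is a bounded Borel function $\varphi$ on $(0,1]$ with $\varphi(0+)=0$. The parameter of interest is $\langle a,\varphi(\Sigma)f\rangle$.

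When $f=a$ and the error law are known, the responses carry no further information. The minimax risk is therefore at least $\mathcal R_n(\varphi)$.

For the upper bound, choose a polynomial $\psi$ of degree at most $N$ that attains (2.2) up to a constant. Since $|\psi(0)|\le\|\varphi-\psi\|_J$, we may subtract $\psi(0)$ and write $\psi(t)=tg(t)$. By (2.3), and by (3.5) applied to $\psi-\psi_0$ at $t=0$,

$$\|g\|_J^2+\gamma|g|_\gamma^2\le C|\psi|_\gamma^2.$$

Let $\widehat g_{(i)}$ be the operator (3.1) for $g$, computed without $X_i$. We use the estimator

$$\frac1n\sum_i\eta_i\langle a,\widehat g_{(i)}X_i\rangle=\langle a,\widehat\psi f\rangle+\frac1n\sum_i\varepsilon_i\langle a,\widehat g_{(i)}X_i\rangle.$$

The first term on the right is controlled by (3.7). By (3.7) and the trace bound, the second has second moment at most

$$\frac1n\sum_\alpha t_\alpha\,\mathbb E\langle a,\widehat g_{(1)}e_\alpha\rangle^2\le\frac1n\big(\|g\|_J^2+C\gamma|g|_\gamma^2\big)\le\frac Cn|\psi|_\gamma^2.$$

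**Theorem 6.1.** In this regression model, for $n\ge n_0$, $\gamma\ge4$ and every filter $\varphi$, the minimax root mean squared error for $\langle a,\varphi(\Sigma)f\rangle$ lies between $c\mathcal K_n(\varphi)$ and $C\mathcal K_n(\varphi)$. The constants are absolute.

**Example 6.1.** For fixed $\gamma\ge4$ and $\delta>0$, three usual regularizations behave differently.

- The Showalter filter $1-e^{-t/\delta}$ is entire, so its rate is always $n^{-1/2}$.
- The Tikhonov filter $t/(\delta+t)=1-\delta\varphi_\delta(t)$ defines $f_\delta$. Its rate is $n^{-1/2}$ exactly when $\delta>\sqrt\gamma-1$, and is $n^{-\omega/2}$ when $\delta<\sqrt\gamma-1$.
- The spectral cutoff $1_{\{t\ge\delta\}}$, $\delta<1$, admits no uniformly consistent estimator.

### 6.2. Classification

In Model A with fixed $\gamma>1$, consider equally likely populations $\mathcal G(\mu_1,\Sigma)$ and $\mathcal G(\mu_2,\Sigma)$. Put $d=\mu_1-\mu_2$ and assume $1\le\|d\|\le2$. Each training sample has size $n/2$, with $n$ divisible by 4. The Bayes error is

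$$1-\Phi\big(\tfrac12\langle d,\Sigma^{-1}d\rangle^{1/2}\big),$$

where $\Phi$ is the standard normal c.d.f. It is a bi-Lipschitz function of $\langle d,\Sigma^{-1}d\rangle\in[1,4/m]$, so the two quantities have minimax risks of the same order.

Corollary 5.1 with $\delta=0$ gives a lower bound, even when the means are known.

For the upper bound, halve both samples. The four means provide independent $d',d''\sim\mathcal G(d,8\Sigma/n)$. Orthogonal contrasts provide $n-4$ further independent $\mathcal G(0,\Sigma)$ vectors. Compute $\widehat\psi$ from the latter, with $\psi$ chosen for $1/t$, and use $\langle d',\widehat\psi d''\rangle$. Since $\mathbb E\|d'\|^2\le4+8\gamma$, its mean conditional variance given $d',d''$ is at most $C|\psi|_\gamma^2/n$. Its conditional mean $\langle d',\psi(\Sigma)d''\rangle$ has expectation $\langle d,\psi(\Sigma)d\rangle$ and variance $O(1/n)$.

**Corollary 6.1.** Under these conditions, the minimax root mean squared error for the Bayes error has exact order $n^{-\omega/2}$, where $\omega$ is given by (5.1) with $\delta=0$.
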